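# Model-Free Tensor Data Recovery from Randomly Aggregated Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional data are often released as several coarse views, each summed over groups in some dimensions. Existing guarantees for undoing this aggregation rest on a low-rank model. We remove the model when the groups are random. Fix the order of the tensor and the dimensions that each view keeps at full resolution. Split every aggregated dimension uniformly at random into groups of equal size. We prove that, for every tensor with $n$ entries and root mean square at most one, $\mathrm{poly}(\log n,1/\varepsilon)$ groups per dimension suffice to answer all *product queries* simultaneously, with expected worst-case error $\varepsilon$. A product query multiplies arbitrary bounded functions, one on the fine dimensions of each view. The result holds however large the groups are, and tolerates independent noise and randomly missing entries. Its estimator is not known to be efficient. For bounded data and small groups drawn from suitable known laws, we give a linear-time algorithm. For bounded exchangeable count data with one view aggregated in each dimension, we determine the limiting optimal disaggregation error for many large random groups.

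## 1 Introduction

A retailer may report its sales per store but only by month, and per week but only by region. Almutairi, Kanatsoulis, and Sidiropoulos [1] showed that such views can be fused. Their method, PREMA, recovers the fine tensor when it has a generic canonical polyadic decomposition (CPD) of sufficiently low rank. They also observed that this bears on whether aggregation preserves anonymity.

Real data do not follow the model exactly, and a publisher cannot rely on attackers using it. This leads to the following question: *What do aggregated views reveal about a tensor on which no model is imposed?*

**Informal Problem 1 (Model-Free Disaggregation).**

- **Given:** several views of an arbitrary tensor, each aggregated over random groups in some dimensions.
- **Recover:** as much of the fine tensor as can be guaranteed for all data.

Consider a store × item × week tensor $X$ and three views, each aggregated in one dimension. Simple and plausible data, such as

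$$X(i,j,k)=u(i,j)\,v(j,k)\,w(i,k),\tag{1}$$

need not be close to low rank. If $u,v,w$ are random $I\times I$ sign matrices, a rank-$R$ model typically captures only $O(R/I)$ of the energy. Moreover, one view discloses only the sums $u(i,j)\sum_k v(j,k)w(i,k)$ over groups of weeks. In a large group, the contribution of each week is buried under the others.

We show that this does not protect the data. For every $X$, polylogarithmically many random groups approximately determine the correlation of $X$ with all bounded tensors of the form (1) at once. For example, they determine the normalized total over any set of triples described by a store–item condition, an item–week condition, and a store–week condition. The same holds for every order and every family of views.

Our contributions are as follows.

- **Recoverability:** all product queries can be answered from polylogarithmically many random groups of any size (Theorem 1).
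- **Transfer principle:** any class of queries that can be answered stably from a few *unaggregated* random slabs can also be answered from random aggregates, with a logarithmic loss in accuracy (Theorem 2).
- **Algorithm:** for bounded data and small groups from suitable known laws, linear time suffices (Proposition 1).
- **Anonymity:** independent bounded count variation over dimensions that no view resolves together stays hidden in large groups (Proposition 2). For bounded exchangeable counts and one view per dimension, the two bounds meet (Corollary 1).

The results are theoretical, and their polynomial exponents are large. They require random groups and give approximate recovery. In contrast, [1] allows fixed groups and gives exact recovery within its model.

Section 2 gives background and related work. Section 3 states the results, and Section 4 concludes. The appendices contain complete proofs.

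## 2 Background & Related Work

### 2.1 Tensor Algebra

Let $X\in\mathbb R^{n_1\times\dots\times n_N}$ and $n=\prod_d n_d$. For a set of modes $S\subseteq[N]$, write $i_S$ for the corresponding coordinates of an index $i$. Inner products of tensors and of slabs are **averages** over entries, so $\|X\|$ is the root mean square of $X$.

The views are described by proper subsets $\mathcal S=(S_1,\dots,S_L)$ of $[N]$. View $\ell$ keeps the modes in $S_\ell$ and aggregates the others. A set of modes is *resolved* if it lies in some $S_\ell$.

For a given $\ell$, write $i=(a,k)$, where $a=i_{S_\ell}$ and the *position* $k$ collects the remaining coordinates. For a vector $v$ indexed by positions, put

$$(Xv)(a)=\sum_k X(a,k)v(k).$$

We call $Xe_k$ a *raw slab* of type $\ell$.

**Table 1. Symbols and definitions.**

| Symbol | Definition |
|---|---|
| $q$ | $2^L$ |
| $M_d,\ g_d$ | Number and size of the groups in mode $d$ |
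| $\mathsf I(\cdot\,;\cdot)$ | Mutual information, in nats |
| $\mathrm{clip}$ | Entrywise truncation to $[-1,1]$ |
| $C,\ c$ | Positive constants that depend only on $N$ and $L$, and may change between occurrences |

### 2.2 Disaggregation Problem

In the **random partition model**, each aggregated mode $d$ is split uniformly at random into $M_d$ labeled groups of equal size $g_d=n_d/M_d$. The partitions are known, and are independent of one another and of the data. Put $M=\min_d M_d$.

View $\ell$ contains the sum of $X(a,\cdot)$ over each product of groups, for every $a$. Each sum is released independently with probability $p>0$. It may carry independent zero-mean noise, whose variance is at most $\sigma^2$ times the number of entries summed. The noise law and $p$ are known. Complete and exact views correspond to $p=1$ and $\sigma=0$.

The two scenarios of [1] have $\mathcal S=(\{1,2\},\{2,3\})$ and $\mathcal S=(\{1,2\},\{3\})$. Example (1) has $\mathcal S=(\{1,2\},\{2,3\},\{1,3\})$.

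### 2.3 Related Work

**Coupled factorization:** Recovery from degraded views has been established for CPD [1], [2], Tucker [3], and block-term models [4], and for CPD models with view-specific components [5]. These results assume that the data follow the model.

**Sketching:** Two-sided random sketches approximate an arbitrary matrix nearly as well as its best low-rank approximation [6], [7]. There are analogous Tucker guarantees [8]. With two views, our problem splits into matrix problems, and guarantees of our type are to be expected from that theory. It does not cover cyclic families such as (1), whose queries have high rank in every unfolding.

**Regularity and sampling:** Product queries are the weighted cylinder intersections of communication complexity and hypergraph regularity [9]–[11]. Approximation in cut norms, including from samples, goes back to [12], [13], and its connection with boosting is developed in [14]. Algorithm 1 combines the repeated Cauchy–Schwarz argument of [9], [10] with such an iteration. Latent variable tensors have also been estimated from sampled entries [15]. These methods observe individual entries. Our main task is to replace those observations by sums over very large groups.

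**Information and privacy:** Reconstruction attacks such as [16] recover almost every entry from a number of queries at least comparable to the size of the data. Here the number of released values can be a vanishing fraction of $n$. Our proof uses the I-MMSE identity [17], a chain-rule argument in the spirit of pinning [18], and Gaussian observations as in stochastic localization [19]. The sum-and-difference step in Lemma 4 is borrowed from polarization [20] and the doubling argument of [21]. To our knowledge, Lemma 4 and Theorems 1 and 2 are new.

## 3 Proposed Framework

### 3.1 Problem & Model Overview

A *product query* is a tensor

$$\phi(i)=\prod_{\ell=1}^L\phi_\ell(i_{S_\ell}),\qquad |\phi_\ell|\le1 .$$

The factors $\phi_\ell$ are otherwise arbitrary. Define

$$\|Z\|_{\mathcal S}=\max_\phi\ \langle Z,\phi\rangle ,$$

where the maximum runs over product queries. A tensor with small $\|Z\|_{\mathcal S}$ is called *quasirandom* relative to the views.

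**Problem 1.**

- **Given** the views of an arbitrary tensor $X$.
- **Find** $\widetilde X$ such that $\|X-\widetilde X\|_{\mathcal S}\le\varepsilon$.

A single estimate must answer all queries, including those chosen with knowledge of the data and the groups.

### 3.2 Formulation

A solution of Problem 1 also competes in squared error with an oracle that sees the fine data. Let $\mathcal C_A$ be the set of combinations $\sum_r a_r\phi^{(r)}$ of product queries with $\sum_r|a_r|\le A$. If every single mode is resolved, this set contains all CPD models whose terms have largest absolute entries summing to at most $A$. For the three views above, it also contains mixtures of bounded tensors of the form (1).

Define

$$\widehat X=\arg\min_{H\in\mathcal C_A}\|\widetilde X-H\| .\tag{2}$$

For every tensor $X$ and every $H\in\mathcal C_A$,

$$\|X-\widehat X\|^2-\|X-H\|^2=\|\widetilde X-\widehat X\|^2-\|\widetilde X-H\|^2+2\langle X-\widetilde X,H-\widehat X\rangle\le4A\|X-\widetilde X\|_{\mathcal S}.\tag{3}$$

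### 3.3 Algorithm

We first treat small groups. A *probe* of type $\ell$ is a random triple $(k,v,y)$, where $k$ is a uniform position, $v$ is a weight vector, and $y$ is a slab. It has *size* $K\ge1$ and *bias* $\beta$ if

$$\sum_{k'}|v(k')|\le K,\qquad |y|\le K,\qquad \mathbb E[v\mid k]=e_k,\qquad \mathbb E_k\big\|\mathbb E[y\mid k]-Xe_k\big\|\le\beta .$$

Suppose that $|X|\le1$. Suppose also that, in each aggregated mode, we can attach to the random group indicator $w$ a uniform index $k$ and a bounded scalar $\chi$ with $\mathbb E[\chi w\mid k]=e_k$. Take $v$ to be the tensor product of the vectors $\chi w$, and take $y=Xv$, which is a multiple of a released slab. This is an unbiased probe. Missing entries are handled by writing zero for them and dividing the others by $p$. Bounded zero-mean noise only increases $K$.

Three grouping laws admit such a pair $(k,\chi)$.

1. **Uniform groups of size $g<n_d$.** With probability $1/2$, choose $k$ uniformly inside the group and put $\chi=2$. Otherwise choose $k$ uniformly outside it and put $\chi=-2(g-1)/g$.
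2. **Arbitrary regions with nonresponse.** Fix any partition into regions of size $g$, possibly correlated with the data. Select a region uniformly and retain each member independently with probability $\pi\in(0,1)$. Choose $k$ uniformly in the region and put $\chi=(w_k-\pi)/(\pi(1-\pi))$.
3. **Irregular time windows.** Take a cyclic window with uniform start $t$ and length $g$ or $g+1$ with equal probabilities. Put $k=t+g$, with $\chi=2$ for the longer window and $\chi=-2$ for the shorter.

---

**Algorithm 1**

**Input:** $s$ independent probes of each type.

**Initialize:** $\widehat X_0=0$, $\eta=s^{-1/2}$, $\gamma=s^{-3/4}$.

**For** $t=0,\dots,s-1$:

- Set $P_0\equiv1$.
- For $\ell=1,\dots,L$, take a new probe $(k,v,y)$ of type $\ell$. Writing $i=(a,b)$ with $a=i_{S_\ell}$, set
 $$P_\ell(a,b)=P_{\ell-1}(a,b)\,P_{\ell-1}(a,k)\,(y-\widehat X_tv)(a).$$
- Set $\widehat X_{t+1}=\mathrm{clip}\big((1-\gamma)\widehat X_t+\eta P_L\big)$.

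**Output:** $\widehat X=\widehat X_t$ for a uniform $t\in\{0,\dots,s-1\}$.

---

**Proposition 1.** *Let $|X|\le1$ entrywise, $0<\varepsilon\le1$, and $s\ge(CK/\varepsilon)^{8q}$. If the probes have size $K$ and bias at most $1/s$, then*

$$\mathbb E\|X-\widehat X\|_{\mathcal S}\le\varepsilon .$$

*Moreover, for every $A\ge0$ and $H\in\mathcal C_A$,*

$$\mathbb E\|X-\widehat X\|^2\le\|X-H\|^2+(2A+1)\varepsilon .$$

The proof is in Appendix A.

### 3.4 Complexity Analysis

Each iteration costs $O(Ln)$ operations. For fixed $K$ and $\varepsilon$, the algorithm runs in linear time and uses a number of groups that does not depend on $n$.

However, $K$ grows with the group size, so Proposition 1 needs polynomially many groups in $g$. It says nothing when a mode is divided into a few very large groups. We turn to that case next.

### 3.5 Recoverability Analysis

**Theorem 1.** *Consider the random partition model, with any order $N$ and any family of views $\mathcal S$. Let $0<\varepsilon\le1$, and suppose that*

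$$M\ \ge\ C\,(1+\sigma^2)\,p^{-2^N}\left(\frac{\log 2n}{\varepsilon}\right)^{C}.$$

*There is an estimator $\widetilde X$ such that, for every real tensor $X$ with $\|X\|\le1$,*

$$\mathbb E\|X-\widetilde X\|_{\mathcal S}\le\varepsilon .$$

*For each $A\ge0$, the estimate (2) satisfies*

$$\mathbb E\|X-\widehat X\|^2\le\min_{H\in\mathcal C_A}\|X-H\|^2+4A\varepsilon .$$

The expectation is over the groups, the release mechanism, and the estimator's own randomness. No condition is placed on the rank, the entries, or the group sizes. A group may contain a $1/\mathrm{polylog}(n)$ fraction of its mode.

We deduce Theorem 1 from a statement about arbitrary queries. Let $\mathcal Q$ be a compact symmetric set of tensors of norm at most one, and put $\|Z\|_{\mathcal Q}=\max_{\phi\in\mathcal Q}\langle Z,\phi\rangle$.

Call $\mathcal Q$ *$(s,\delta,\alpha)$-samplable* if some procedure has the following property for every $F$ with $\|F\|\le1$. It receives independent samples, consisting of $s$ copies of a pair $(k_\ell,y_\ell)$ for each type $\ell$, where $k_\ell$ is a uniform position. Whenever

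$$\sum_\ell\mathbb E\|y_\ell-Fe_{k_\ell}\|^2\le\delta,$$

its output $F^\sharp$ satisfies $\mathbb E\|F-F^\sharp\|_{\mathcal Q}\le\alpha$.

**Theorem 2.** *Let $\mathcal Q$ be $(s,\delta,\alpha)$-samplable, with $s\ge1$ and $0<\alpha,\delta\le1$. In the random partition model, suppose that*

$$M\ge C(1+\sigma^2)\,p^{-2^N}s\,\alpha^{-7}\delta^{-5}(\log 2n)^{2N}.$$

*Then some estimator satisfies $\mathbb E\|X-\widetilde X\|_{\mathcal Q}\le C\alpha\log(2n/\alpha)$ for every $X$ with $\|X\|\le1$.*

**Proof sketch:** By minimax duality, we may draw $X$ from a prior. Imagine an additional observation of the whole tensor in Gaussian noise, at signal-to-noise ratio $\Lambda$. Let $F$ be the correction that it makes to our estimate.

This observation carries $O(\Lambda)$ nats. By the chain rule, a typical new aggregate shares very little information with it. We deduce that the aggregated slabs of $F$ can be described with far fewer than $\Lambda$ nats. Lemma 4 passes this property from aggregated slabs to raw slabs, losing only logarithms of the group sizes.

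Samplability then selects a nearly worst query for $F$ using far fewer than $\Lambda$ nats. The answer to such a query is already visible at signal-to-noise ratio $\Lambda/2$. Halving $\Lambda$ therefore barely changes $\mathbb E\|F\|_{\mathcal Q}$. Logarithmically many halvings lead from a nearly perfect observation to a useless one. Appendices B–D give the details.

Some randomness in the groups is necessary. Suppose that they are fixed and have even sizes, and that every single mode is resolved. Take an outer product of sign vectors that sum to zero on each group. This tensor has $\|X\|_{\mathcal S}=1$, and all views of both $X$ and $-X$ vanish.

### 3.6 What Aggregation Hides

**Proposition 2.** *Fix partitions with all $g_d\ge g$, an unresolved set of modes $T$, and a positive integer $Q$. Let $X(i)=X_0(i)+\xi(i_T)$. Suppose that, given side information $\Theta$, the tensor $X_0$ is known and the entries of $\xi$ are independent, with values in $Q^{-1}\mathbb Z\cap[-1,1]$. Then every estimator based on $\Theta$ and the exact views satisfies*

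$$\mathbb E\|X-\widehat X\|^2\ge\mathbb E\big\|X-\mathbb E[X\mid\Theta]\big\|^2-\omega,\qquad \omega=\frac{2L\log(2Qg+1)}{g}.$$

*If the entries of $\xi$ are conditionally uniform signs, the expected worst error over queries $\phi(i_T)\in[-1,1]$ is at least $1-\sqrt\omega$.*

Thus the product queries of Theorem 1 cannot be given an arbitrary factor on any unresolved set.

Now consider the general latent variable model

$$X(i)=f\big((\xi_{T,i_T})_{\emptyset\ne T\subseteq[N]}\big).\tag{4}$$

Here the $\xi_{T,i_T}$ are independent and uniform on $[0,1]$, and $f$ is any measurable function with values in $[-1,1]$. Every store, item, and week has a latent variable, as does every pair and every triple. This is the Aldous–Hoover form of a dissociated, separately exchangeable array [22]. Let $X^\star$ be the conditional expectation of $X$ given all latent variables on resolved sets.

**Corollary 1.** *Fix $f$, $p$, and $\sigma$. Let $\min_d n_d\to\infty$ in the random partition model, with $M\ge(\log n)^C$.*

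*(a) An estimator that does not know $f$ achieves $\mathbb E\|\widehat X-X^\star\|^2\to0$.*

*(b) Suppose also that the views are the $N$ sets $[N]\setminus\{d\}$, that $f$ takes values in $Q^{-1}\mathbb Z$, and that $\min_d g_d\to\infty$. Then the smallest achievable value of $\mathbb E\|X-\widehat X\|^2$ converges to $\mathbb E\|X-X^\star\|^2$. The estimator in (a) attains this limit, and knowing $f$ and all resolved latent variables does not lower it.*

In case (b), aggregation discloses all systematic structure and protects only the variation specific to individual entries. Both statements of this subsection are proved in Appendix E.

## 4 Conclusions

With random groups, tensor disaggregation does not need a low-rank model.

- **Recoverability:** polylogarithmically many groups determine every tensor up to a quasirandom residual, however large the groups are.
- **Computation:** for bounded data and small groups, recovery takes linear time.
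- **Anonymity:** independent count variation on unresolved sets of modes remains hidden in large groups.

We do not know whether Theorem 1 can be achieved in polynomial time, or whether its factor in $\log n$ is necessary.

## Appendix A: Proof of Proposition 1

Put $B=(2K)^{q-1}$. Since $|y-\widehat X_tv|\le2K$, induction gives $|P_\ell|\le(2K)^{2^\ell-1}\le B$.

**Lemma 1.** *Condition on $\widehat X_t$ and put $Z=X-\widehat X_t$. For probes of bias $\beta$,*

$$\mathbb E\langle Z,P_L\rangle\ge\|Z\|_{\mathcal S}^{\,q}-CB\beta .$$

*Proof.* Define

$$\Phi_\ell=\max_{|\phi_j|\le1}\Big\langle Z,\ P_\ell\prod_{j>\ell}\phi_j(i_{S_j})\Big\rangle .$$

Then $\Phi_0=\|Z\|_{\mathcal S}$ and $\Phi_L=\langle Z,P_L\rangle$.

Condition on $P_{\ell-1}$, take factors attaining $\Phi_{\ell-1}$, and put $\psi=P_{\ell-1}\prod_{j>\ell}\phi_j$. Cauchy–Schwarz in $a=i_{S_\ell}$ removes $\phi_\ell$ and gives

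$$\Phi_{\ell-1}^2\le\mathbb E_{a,b,k}\,Z(a,b)\,\psi(a,b)\,\psi(a,k)\,Z(a,k).$$

Replace the last factor by $(y-\widehat X_tv)(a)$ and average over the probe. This changes the right side by at most $2\max|P_{\ell-1}|^2\beta\le B\beta$.

For a fixed probe, $\phi_j(a,b)\phi_j(a,k)$ is again a function of $i_{S_j}$ bounded by one. The new expression is therefore at most the conditional expectation of $\Phi_\ell$. By Jensen's inequality,

$$\mathbb E\Phi_\ell\ge(\mathbb E\Phi_{\ell-1})^2-B\beta .$$

Iterate this bound, using $\Phi_0\le2$ and the fact that $x\ge z-e$ with $z\ge0$ implies $x^2\ge z^2-2ze$. ∎

Write $Z_t=X-\widehat X_t$ and $z_t=\|Z_t\|_{\mathcal S}$. Clipping does not increase the distance to $X$, so

$$\|Z_{t+1}\|^2\le\|Z_t\|^2+2\gamma\langle Z_t,\widehat X_t\rangle-2\eta\langle Z_t,P_L\rangle+4\eta^2B^2 .$$

For $H\in\mathcal C_A$, write $\widehat X_t=H+(X-H)-Z_t$. This gives

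$$2\langle Z_t,\widehat X_t\rangle\le2Az_t+\|X-H\|^2-\|Z_t\|^2 .$$

Apply Lemma 1, noting that $CB\beta\le\eta B^2$, and sum over the iterations. Since $\|Z_0\|\le1$, a uniform $t$ satisfies

$$\gamma\big(\mathbb E\|Z_t\|^2-\|X-H\|^2\big)+2\eta\,\mathbb Ez_t^q\le2\gamma A\,\mathbb Ez_t+7B^2/s .\tag{5}$$

Take $H=0$ and $A=0$. Because $s\ge B^8$, we obtain $\mathbb Ez_t^q\le4s^{-1/4}$. Hence $\mathbb Ez_t\le2s^{-1/(4q)}\le\varepsilon$.

For general $H$, inequality (5) bounds the excess squared error by $2A\varepsilon+7B^2s^{-1/4}\le(2A+1)\varepsilon$. ∎

## Appendix B: Inequalities for Gaussian Observations

Let $U$ be a bounded random vector in a finite-dimensional inner product space. Let $\zeta$ be an independent standard Gaussian vector for that inner product. Put

$$o_\tau=\sqrt\tau\,U+\zeta,\qquad \mathrm{mmse}(\tau)=\mathbb E\|U-\mathbb E[U\mid o_\tau]\|^2 .$$

The function $\mathrm{mmse}$ is nonincreasing. The I-MMSE identity [17] states that

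$$\mathsf I(U;o_\lambda)=\tfrac12\int_0^\lambda\mathrm{mmse}(\tau)\,d\tau .\tag{6}$$

We also use two standard facts about observations that are conditionally independent given the signal. Their information about the signal is subadditive. Conditioning on one of them cannot increase the information in another.

**Lemma 2.** *Let $H$ be a square-integrable random vector, with $(U,H)$ independent of $\zeta$. Then*

$$\frac1\lambda\int_0^\lambda\mathbb E\big\langle U-\mathbb E[U\mid o_\tau],\,H\big\rangle\,d\tau\le\Big(\frac{2\,\mathsf I(U;H)\ \mathbb E\|H\|^2}{\lambda}\Big)^{1/2}.$$

*Proof.* Put $D_\tau=\mathbb E[U\mid o_\tau,H]-\mathbb E[U\mid o_\tau]$. The integrand equals $\mathbb E\langle D_\tau,H\rangle$. Subtracting the version of (6) conditioned on $H$ from (6) itself gives

$$\int_0^\lambda\mathbb E\|D_\tau\|^2d\tau=2\mathsf I(U;o_\lambda)-2\mathsf I(U;o_\lambda\mid H)=2\mathsf I(H;o_\lambda)\le2\mathsf I(H;U).$$

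Cauchy–Schwarz finishes the proof. ∎

Now fix a bounded random tensor $F$, a slab type, and $\lambda>0$. For a deterministic weight vector $v$, define

$$J(v)=\frac2\lambda\,\mathsf I\big(F;\sqrt\lambda\,Fv+\zeta\big).$$

By (6), $J(v)$ is the average of $\mathrm{mmse}$ over $[0,\lambda]$ for the signal $U=Fv$.

**Lemma 3.**

*(a) $\mathrm{mmse}(\lambda)\le J(v)\le\mathbb E\|Fv\|^2$.*

*(b) $J(av)\le\max(1,a^2)J(v)$ for every scalar $a$.*

*(c) $J\big(r^{-1/2}\sum_{j=1}^rv_j\big)\le\sum_{j=1}^rJ(v_j)$.*

*Proof.* Part (a) follows from (6). For (b), identity (6) shows that the information is increasing and concave in $\lambda$, and vanishes at zero. For (c), observe each $Fv_j$ with independent noise. The sum of these observations, divided by $\sqrt r$, is an observation for $r^{-1/2}\sum_jv_j$. Apply data processing and subadditivity. ∎

The next inequality goes in the opposite direction. It is the step that removes the polynomial dependence on the group size.

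**Lemma 4.** *For any vectors $v_1,\dots,v_g$ and independent uniform signs $\epsilon_j$,*

$$\frac1g\sum_{j=1}^gJ(v_j)\le2\log_2(4g)\ \mathbb E_\epsilon J\Big(g^{-1/2}\sum_{j=1}^g\epsilon_jv_j\Big).$$

*Proof.* First let $g=2^h$, and arrange the indices as the leaves of a complete binary tree. Identify each node $b$ with its set of leaves. Let $o_b$ consist of uniform signs $(\epsilon_j^b)_{j\in b}$ together with

$$\sqrt\lambda\,F\Big(|b|^{-1/2}\sum_{j\in b}\epsilon_j^bv_j\Big)+\zeta_b .$$

All signs and noises are independent across nodes and independent of $F$.

Let $\mathcal P_b$ be the collection of observations at the sibling of $b$ and at the siblings of its ancestors. It is empty at the root. Put

$$a_b=\mathsf I(F;o_b\mid\mathcal P_b),\qquad t_b=\mathsf I(F;o_b,\mathcal P_b).$$

Let $b'$ and $b''$ be the children of $b$. Replace their two noisy slabs by their sum and their difference, each divided by $\sqrt2$. This operation is invertible, and the two new noises are independent and standard. The new slabs are observations for $b$, with sign vectors $(\epsilon^{b'},\epsilon^{b''})$ and $(\epsilon^{b'},-\epsilon^{b''})$. Each sign vector is uniform and independent of $(F,\mathcal P_b)$. Conditioning on the signs and using subadditivity gives

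$$\mathsf I(F;o_{b'},o_{b''}\mid\mathcal P_b)\le2a_b .\tag{7}$$

We have $a_{b'}=\mathsf I(F;o_{b'}\mid o_{b''},\mathcal P_b)$ and $a_{b''}\le\mathsf I(F;o_{b''}\mid\mathcal P_b)$. The chain rule and (7) yield

$$a_{b'}+a_{b''}\le2a_b,\qquad t_{b'}=t_{b''}\le\mathsf I(F;\mathcal P_b)+2a_b=t_b+a_b .$$

By the first inequality, the average of $a_b$ on each level is at most $a_{\rm root}$. By the second, the average of $t_b$ over the leaves is at most $(h+1)a_{\rm root}$. At leaf $j$ we have $t_b\ge\lambda J(v_j)/2$. This proves the claim with factor $h+1$.

For general $g$, add zero vectors to reach a power of two below $2g$, and apply Lemma 3(b). ∎

## Appendix C: Proof of Theorem 2

### Step 1: Reduction to a prior

The estimator first rounds each released value to an adjacent integer, independently and without bias. This adds variance at most $1/4$ and makes the set of possible observations countable.

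Maps from that set to the unit ball of tensors form a compact convex set in the product topology. For each $X$, the risk $\mathbb E\|X-\widetilde X\|_{\mathcal Q}$ is a convex continuous function of the map.

It suffices to achieve the claimed risk on average for each finitely supported prior on the unit ball. Indeed, the minimax theorem [23] then gives one map that works on any specified finite set of tensors. Compactness gives one that works for all tensors. From now on, $X$ is drawn from such a prior.

### Step 2: Revealing the views in stages

Put

$$V^2=C(1+\sigma^2)p^{-2^N},\qquad m=\big\lceil C_1V^2s\,\alpha^{-6}\delta^{-4}(\log 2n)^{2N}\big\rceil,$$

where $C_1$ is a sufficiently large constant. The hypothesis on $M$ lets us assume $m/M\le c\alpha\delta\le1/4$, with $c$ as small as needed.

Stage $j$ reveals groups $2j-1$ and $2j$ in every aggregated mode. It also reveals the releases, in every view, whose aggregated coordinates all belong to these groups.

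Let $t$ be uniform on $\{0,\dots,m-1\}$, and let $\mathcal Y$ consist of $t$ and the first $t$ stages. Call an index *used* if it lies in a group revealed by $\mathcal Y$. Given $\mathcal Y$, the next groups are uniform among the unused indices, independent across modes, and independent of $X$.

Put

$$\overline X=\mathbb E[X\mid\mathcal Y],\qquad Z=(X-\overline X)/2 .$$

Then $\|Z\|\le1$ and $\mathbb E[Z\mid\mathcal Y]=0$. We will bound $\mathbb E\|Z\|_{\mathcal Q}$. The estimator $\overline X$, for the best fixed $t$, then has the required average risk.

For $\Lambda>0$, introduce an auxiliary observation with independent Gaussian noise, and define

$$O_\Lambda=\sqrt\Lambda\,X/2+\zeta,\qquad F_\Lambda=\mathbb E[Z\mid O_\Lambda,\mathcal Y],\qquad b(\Lambda)=\mathbb E\|F_\Lambda\|_{\mathcal Q}.$$

Given $\mathcal Y$, observing $O_\Lambda$ is equivalent to observing $\sqrt\Lambda Z+\zeta$. A lower signal-to-noise ratio gives a degraded observation, so $b$ is nondecreasing by Jensen's inequality. Steps 3–5 prove that

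$$b(\Lambda)\le b(\Lambda/2)+5\alpha\qquad\text{for every }\Lambda>0.\tag{8}$$

Fix $\Lambda$, write $O=O_\Lambda$ and $F=F_\Lambda$, and set

$$\lambda=\frac{\alpha^2\Lambda}{2Ls}.$$

For each view, define $J$ as in Appendix B, using the conditional law of $F$ given $\mathcal Y$. Expectations of $J$ below include the average over $\mathcal Y$.

### Step 3: Aggregated slabs of $F$ carry little information

The chain rule, data processing, and (6) give

$$\mathsf I(O;\text{stage }t+1\mid\mathcal Y)\le\frac{\mathsf I(O;X)}m\le\frac\Lambda{8m}.\tag{9}$$

Fix a view, and let $D$ be its set of aggregated modes. For $d\in D$, let $G_d,G_d'$ be the next two groups and let $\Omega_d=G_d\cup G_d'$. Define their contrast and their mean by

$$u_d=\frac{\mathbf 1_{G_d}-\mathbf 1_{G_d'}}{\sqrt{g_d}},\qquad \bar u_d=\frac{\mathbf 1_{\Omega_d}}{2g_d}.$$

Given $\Omega_d$, we can generate the two groups by choosing a uniform matching into ordered pairs $(k_j,k_j')$ and splitting each pair by a fair coin. Thus

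$$u_d=g_d^{-1/2}\sum_{j=1}^{g_d}\epsilon_j(e_{k_j}-e_{k_j'}).\tag{10}$$

At most half of the indices are used. Hence, if $w$ is $u_d$, $\bar u_d$, or the difference $e_k-e_{k'}$ for a uniform pair, then

$$\mathbb E[ww^{\mathsf T}\mid\mathcal Y]\preceq(8/n_d)\,\mathrm{Id}.\tag{11}$$

For $E\subseteq D$, let $w_E$ be the tensor product of the $u_d$ for $d\in E$ and the $\bar u_d$ for $d\in D\setminus E$.

Each entry of $Xw_E$ is a linear combination of $2^{|D|}$ sums from the next stage. If all of them are released, evaluate this combination and multiply it by $p^{-2^{|D|}}$. Otherwise, use zero. Subtract $\overline Xw_E$, divide by two, and call the resulting slab $H_E$.

Given $X$, $O$, $\mathcal Y$, and the next groups, $H_E$ has mean $Zw_E$. The squared coefficients of the combination are at most $\prod_{d\in D}g_d^{-1}$. Together with (11) and the noise bound, this gives $\mathbb E\|H_E\|^2\le V^2$.

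Condition on $\mathcal Y$ and on the next groups. The groups do not change the conditional law of $(X,O)$. Therefore $\mathbb E[H_E\mid O]=Fw_E$.

Apply Lemma 2 with $U=Fw_E$ and $H=H_E$. Since $\mathbb E[H\mid U]=U$, the integrand is $\mathrm{mmse}(\tau)$, and the left side is $J(w_E)$. Also $\mathsf I(U;H)\le\mathsf I(O;H)$. Average over the conditioning, and use Cauchy–Schwarz and (9):

$$\mathbb EJ(w_E)\le V\sqrt{\frac{\Lambda}{4m\lambda}}=V\sqrt{\frac{Ls}{2m\alpha^2}}=:j_0 .\tag{12}$$

### Step 4: Raw slabs of $F$ carry little information

Let $(k_d,k_d')$ be a uniform ordered pair of distinct elements of $\Omega_d$, and put $k=(k_d)_{d\in D}$. Obtain $x_E$ from $w_E$ by replacing each $u_d$ with $e_{k_d}-e_{k_d'}$.

Apply Lemma 4 to (10), one mode at a time, with the other modes and the matching held fixed. By (12),

$$\mathbb EJ(x_E)\le C(\log 2n)^Nj_0 .$$

In each mode,

$$e_{k_d}=\bar u_d+\Big(1-\frac1{2g_d}\Big)\,\mathbb E\big[e_{k_d}-e_{k_d'}\mid k_d,\Omega_d\big].$$

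Taking tensor products gives

$$e_k=\sum_{E\subseteq D}c_E\,\mathbb E[x_E\mid k,\Omega],\qquad 0<c_E\le1 .$$

Write each conditional expectation as the average of $r$ conditionally independent copies of $x_E$, plus a remainder $e_E$. By (11), $\mathbb E\|Fe_E\|^2\le8^N/r$. Apply Lemma 3(a) to the remainders, and Lemma 3(b),(c) to the averages and to the outer sum. This yields

$$\mathbb EJ(e_k)\le C\big(r(\log 2n)^Nj_0+1/r\big).$$

Here $k$ is uniform among positions with no used coordinate. To cover the other positions, let $\mathbf 1_{\rm used}$ indicate the entries that have a used coordinate. This mask is determined by $\mathcal Y$ and is independent of $X$. By Lemma 3(a) and Jensen's inequality, these positions contribute at most

$$\mathbb E\|F\mathbf 1_{\rm used}\|^2\le\mathbb E\|X\mathbf 1_{\rm used}\|^2\le2mN/M .$$

Now let $k_\ell$ be uniform over all positions of type $\ell$, and take $r=\lceil C/(\alpha\delta)\rceil$ with $C$ large. Our choices of $m$ and $M$ give

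$$\sum_\ell\mathbb EJ(e_{k_\ell})\le C\Big(r(\log 2n)^Nj_0+\frac1r+\frac mM\Big)\le\alpha\delta .\tag{13}$$

### Step 5: Halving the signal-to-noise ratio

Choose $s$ independent uniform positions of each type. Observe each corresponding raw slab of $F$ through an independent Gaussian channel at ratio $\lambda$. Estimate each slab by its posterior mean, given its own observation, its position, and $\mathcal Y$.

Feed these estimates to the sampling procedure, obtaining $F^\sharp$. Choose $\phi\in\mathcal Q$ to maximize $\langle F^\sharp,\phi\rangle$. Since $\|F\|\le1$,

$$\|F\|_{\mathcal Q}-\langle F,\phi\rangle\le\min\big(2,\ 2\|F-F^\sharp\|_{\mathcal Q}\big).$$

Given $(F,\mathcal Y)$, the procedure's inputs are independent, and identically distributed within each type. By Lemma 3(a), (13), and Markov's inequality, their conditional mean-square error, summed over the types, exceeds $\delta$ with probability at most $\alpha$.

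The query $\phi$ is conditionally independent of $Z$ given $(O,\mathcal Y)$. Consequently,

$$\mathbb E\langle Z,\phi\rangle=\mathbb E\langle F,\phi\rangle\ge b(\Lambda)-4\alpha .\tag{14}$$

A uniformly placed raw slab of $F$ has expected squared norm at most one. Data processing, subadditivity, and (6) therefore give $\mathsf I(Z;\phi\mid\mathcal Y)\le Ls\lambda/2$.

Let $F_\tau'$ be the posterior mean of $Z$ given $\mathcal Y$ and a new Gaussian observation at ratio $\tau$, with independent noise. For $\tau\le\Lambda/2$,

$$\mathbb E\langle F_\tau',\phi\rangle\le b(\tau)\le b(\Lambda/2).$$

Apply Lemma 2 conditionally on $\mathcal Y$, with $U=Z$, $H=\phi$, and the interval $[0,\Lambda/2]$. After averaging over $\mathcal Y$,

$$\mathbb E\langle Z,\phi\rangle\le b(\Lambda/2)+\sqrt{2Ls\lambda/\Lambda}=b(\Lambda/2)+\alpha .$$

Together with (14), this proves (8).

### Step 6: The two ends of the scale

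At $\Lambda_0=n/\alpha^2$, rescaling the observation estimates $Z$ with mean-square error $n/\Lambda_0=\alpha^2$. The posterior mean does at least as well. Hence $\mathbb E\|Z\|_{\mathcal Q}\le b(\Lambda_0)+\alpha$.

Since $\|Z\|\le1$ and $\mathbb E[Z\mid\mathcal Y]=0$, Pinsker's inequality gives

$$\mathbb E\|F_\Lambda\|^2\le2\,\mathsf I(Z;O_\Lambda\mid\mathcal Y)\le\Lambda .$$

Thus $b(\Lambda)\le\alpha$ when $\Lambda\le\alpha^2$. Repeated use of (8) now gives

$$\mathbb E\|X-\overline X\|_{\mathcal Q}=2\,\mathbb E\|Z\|_{\mathcal Q}\le4\alpha+10\alpha\big\lceil\log_2(n/\alpha^4)\big\rceil\le C\alpha\log(2n/\alpha).$$

By Step 1, this proves the theorem. ∎

## Appendix D: Proof of Theorem 1

We show that the product queries are $(s,s^{-2},\alpha)$-samplable, with $s=\lceil(C/\alpha^2)^{8q}\rceil$.

Let $\|F\|\le1$. Put $\theta=2/\alpha$ and $F_0=\mathrm{clip}(F/\theta)$. Product queries are bounded by one, so

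$$\|F-\theta F_0\|_{\mathcal S}\le\mathbb E_i\big[\,|F(i)|\,\mathbf 1\{|F(i)|>\theta\}\big]\le1/\theta=\alpha/2 .$$

From a sample $(k,y)$, form the triple $(k,e_k,\mathrm{clip}(y/\theta))$. Clipping is 1-Lipschitz. If the samples have mean-square error at most $s^{-2}$, this triple is a probe for $F_0$ of size one and bias at most $1/s$.

Apply Proposition 1 with accuracy $\alpha^2/4$, and multiply the output by $\theta$. The resulting estimate has expected error at most $\alpha$, which proves samplability.

Now apply Theorem 2 with $\alpha=(c\varepsilon/\log 2n)^2$. Its error bound is at most $\varepsilon$, and its condition on $M$ follows from that of Theorem 1. The squared-error statement follows from (3). ∎

## Appendix E: Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** Let $n_T=\prod_{d\in T}n_d$. For each view $\ell$, choose a mode $d\in T\setminus S_\ell$. Given $\Theta$, the view is determined by the $n_T/g_d$ sums of $\xi$ over the groups of mode $d$. Each sum takes at most $2Qg_d+1$ values.

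The function $\log(2Qx+1)/x$ is decreasing. Writing $Y$ for all the views, we obtain

$$\mathsf I(\xi;Y\mid\Theta)\le n_T\,\omega/2 .$$

By conditional independence, the same bound holds for $\sum_a\mathsf I(\xi(a);Y\mid\Theta)$. Pinsker's inequality gives

$$\frac1{n_T}\sum_a\mathbb E\big(\mathbb E[\xi(a)\mid Y,\Theta]-\mathbb E[\xi(a)\mid\Theta]\big)^2\le\omega .$$

The left side is exactly the reduction in minimum mean-square error due to the views. This proves the first claim.

For the second, the worst error over queries $\phi(i_T)$ equals $n_T^{-1}\sum_a|\xi(a)-\widehat\xi(a)|$, where $\widehat\xi$ is the average of $\widehat X-X_0$ over the other modes. A sign with posterior mean $\mu$ cannot be estimated with expected absolute error below $1-|\mu|$. Averaging and applying Cauchy–Schwarz gives $1-\sqrt\omega$. ∎

**Proof of Corollary 1.** Put $Z=X-X^\star$ and $n_{\min}=\min_dn_d$. Apply Lemma 1 with $X^\star$ in place of $\widehat X_t$ and with the exact probes $(k,e_k,Xe_k)$. It gives

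$$\mathbb E\|Z\|_{\mathcal S}^q\le\mathbb E\langle Z,P_L\rangle .$$

Here $P_L(i)$ is a product of $q-1$ entries of $Z$. In each of them, all coordinates outside some $S_\ell$ have been replaced by sampled coordinates.

Except with probability $LN/n_{\min}$, no sampled coordinate equals the corresponding coordinate of $i$. In that case, $P_L(i)$ involves none of the variables $\xi_{T,i_T}$ with $T$ unresolved. Integrating over these variables makes $Z(i)$ vanish. Therefore

$$\mathbb E\|X-X^\star\|_{\mathcal S}\le Cn_{\min}^{-1/q}.$$

Use Theorem 1 with $\varepsilon=1/\log n$, and form the estimate (2). Applying (3) to $X^\star$ gives

$$\mathbb E\|X^\star-\widehat X\|^2\le\mathbb E\min_{H\in\mathcal C_A}\|X^\star-H\|^2+4A\big(1/\log n+Cn_{\min}^{-1/q}\big).$$

Let $A\to\infty$ slowly enough that the second term tends to zero. This choice does not depend on $f$.

Each entry of $X^\star$ is the same bounded function of its resolved latent variables. That function can be approximated in $L^2$ by finite linear combinations of products of interval indicators. Each such product defines a product query, by assigning every resolved set to a view that contains it. Hence the first term also tends to zero, which proves (a).

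In (b), the only unresolved set is $[N]$. Let $\Theta$ consist of the resolved latent variables. Given $\Theta$, the entries of $X$ are independent and have mean $X^\star$. Condition on the partitions and apply Proposition 2 with $T=[N]$ and $X_0=0$. Every estimator, even one that knows $f$ and $\Theta$, has error at least $\mathbb E\|X-X^\star\|^2-o(1)$. Part (a) and the triangle inequality give the matching upper bound. ∎
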